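# Dominating Step Sample-and-Hold on Every Stream in Linear Expected Memory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sketch of an unaggregated packet stream consists of $k$ flows with adjusted weights, from which the size of any subpopulation of flows is estimated. Cohen, Duffield, Kaplan, Lund and Thorup proved that step sample-and-hold (SSH) is at least as accurate as adaptive sample-and-hold and adaptive NetFlow, on every stream and subpopulation. They also proved that it is no more accurate than weighted sampling from pre-aggregated flows (WS). The gap between SSH and WS can be an arbitrarily large factor, and SSH can store $\Omega(k^2\log m)$ counts on $m$ packets.

We introduce *protected sample-and-hold* (PSH) for streams of unit-weight packets. For $k\ge2$ and $0<\varepsilon\le1$, it makes one pass, holds $O(k/\sqrt\varepsilon)$ words in expectation at any given time, and selects the same $k$ flows as SSH. Its weights are unbiased. On every stream and subpopulation, its variance is at most that of SSH, and exceeds that of WS by at most $\varepsilon$ times that of SSH. For $k\ge3$ and small $\varepsilon$, the latter guarantee requires $\Omega(k/\sqrt\varepsilon)$ bits.

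PSH counts more than $k$ flows during the pass. When only $k$ active counters are available, we give weights computed from the records of SSH and the stream length. They are exact on the total, have nonpositive covariances, and strictly reduce every nonzero variance of SSH.

**Keywords:** sketches, unaggregated streams, subpopulation size, sample-and-hold.

## 1. INTRODUCTION

A router sees packets, but questions about its traffic concern flows. An operator may ask, long after a measurement period has ended, how many packets belonged to the flows of one application or one customer. There are too many flows to count them all, so the router keeps $k$ of them and gives each an *adjusted weight*. All other flows have adjusted weight zero. If the weights are unbiased, their sum over a subpopulation is an unbiased estimate of its size.

Cohen et al. [1] compared three one-pass methods: adaptive sampled NetFlow (ANF), adaptive sample-and-hold (ASH), and their step sample-and-hold (SSH). All three select a weighted sample without replacement. Their benchmark, WS, selects the same sample and is told the exact sizes of the sampled flows. Write $V^L(J)$ for the variance of method $L$ on subpopulation $J$. Their main result [1, Theorem 7.4 and Corollary 7.3] is that, for every stream and every $J$,

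$$V^{\rm WS}(J)\le V^{\rm SSH}(J)\le V^{\rm ASH}(J)\le V^{\rm ANF}(J).\tag{1}$$

Such a comparison is useful because it requires no knowledge of the traffic or of the queries. It leaves two difficulties. First, the ratio of $V^{\rm SSH}$ to $V^{\rm WS}$ is unbounded. Second, SSH obtains its accuracy by saving counts whenever its sampling rate changes, so its storage grows with the length of the stream. We address both while keeping a guarantee for every stream and every subpopulation.

### Overview

We assume unit-weight packets, a stream that does not depend on the algorithm's random choices, and $k\ge2$. Our algorithm, PSH, has a parameter $M\ge12k$ and holds $O(M)$ words in expectation at any given time. We prove that

$$V^{\rm WS}(J)\le V^{\rm PSH}(J)\le\min\Big\{V^{\rm SSH}(J),\ \ V^{\rm WS}(J)+5\Big(\frac kM\Big)^2V^{\rm SSH}(J)\Big\}.\tag{2}$$

With $M=12k$, expected memory $O(k)$ already suffices to dominate SSH, and the excess over WS is below 3.5% of the variance of SSH. In every run on $m$ packets, each adjusted weight is within $m/(M+1)$ of the one WS assigns. For $k\ge3$, the tradeoff between memory and excess variance in (2) is optimal up to constants and the word length.

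PSH uses a deterministic frequent-items summary to protect large flows from eviction. A flow needs no step records while it is protected, and an unprotected flow is unlikely to survive long enough to collect many. To dominate SSH exactly, the thresholds must never fall below the sampling rate of SSH. To keep covariances zero, we also want them not to depend on the ranks of the sampled flows. We meet both conditions by choosing the thresholds after the sample is known, from the flows outside it.

The same analysis gives variants SSH+ and PSH+ that use the stream length. They estimate the set $F$ of all flows exactly, have nonpositive covariances, and satisfy

$$V^{L+}(J)\le V^L(J)\Big(1-\frac{V^L(J)}{V^L(F)}\Big)\tag{3}$$

whenever $|F|>k$. SSH+ needs only the $k$ active counters and the records of SSH. PSH+ is at least as accurate as both SSH+ and PSH.

The saving in PSH concerns total memory. It looks up packets in a table of expected size $O(M)$, whereas SSH uses a table of size $k$ and can keep its records in slower memory. Our memory bounds are probabilistic, and we have not optimized their constants.

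## 2. RELATED WORK

Sample-and-hold is due to Gibbons and Matias [10] and Estan and Varghese [9]. We take from [1] the rank-based description of these algorithms and the fact that the SSH weight is a conditional expectation of the ASH weight. Later work [2, 3] treats router implementations. It includes variants with logarithmically many rate changes, which underuse the counters and can still keep a count per flow per change.

For aggregated data, VarOpt [5] minimizes average variance. Its extension to unaggregated data [4], Priority-Based Aggregation [8], and Unbiased Space Saving [13] use $O(k)$ words and perform well in experiments. To our knowledge, none has been shown to match SSH on every flow of every stream. Ting [13] points to storage and computation as the drawbacks of SSH. Cohen [7] extends sample-and-hold to capped frequencies.

We use the frequent-items summary of Misra and Gries [11]. SQUAD [12] also combines a frequent-items summary with sampling, to estimate the part of an item's stream that precedes its admission. It gives additive error bounds for frequencies and quantiles.

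Our use of the stream length extends the *subset conditioning* estimator of Cohen and Kaplan [6], which needs exact flow sizes. Section 9 of [1] asks for estimators with an exact total and negative covariances, and announces corrected versions of ASH and SSH without giving them. We have not been able to check whether the announced estimator coincides with SSH+, and we claim no priority for the existence of such a correction. Our principal contributions are PSH, inequality (2), and the memory bounds.

## 3. CONDITIONING SAMPLE-AND-HOLD

### 3.1 Rank-based view of the sample space

Time $t$ is the moment after packet $t$ has been processed. Let $n_f(t)$ be the number of packets of flow $f$ up to time $t$, and let $n_f=n_f(m)$. We assume $|F|>k$, since otherwise all the methods count exactly. A word holds a flow key, a count, or a rank. As in [1], ranks are real numbers.

Each packet has an independent uniform rank in $(0,1)$. We ignore ties between distinct packets. The rank $r_f(t)$ of a flow is the least rank of its packets so far, or 1 if it has none. The sample $S$ consists of the $k$ flows of least final rank, and $p$ is the $(k+1)$st smallest final rank. All methods below output $S$. We write $a(J)=\sum_{f\in J}a(f)$.

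For $f\in S$, let $c$ be the number of its packets from the first one of rank below $p$ onward. Then

$$a^{\rm ASH}(f)=c+\frac{1-p}{p},\qquad a^{\rm WS}(f)=\frac{n_f}{1-(1-p)^{n_f}}.$$

Besides (1), we use the following results of [1].

- At a fixed rate $p$, the sample-and-hold weight of a flow of $n$ packets has mean $n$ and variance at most $1/p^2$ (Lemma 4.1, Eq. 9).
- ASH weights are unbiased and pairwise uncorrelated (Lemmas 4.2 and 7.2).
- The SSH weight of a flow is unbiased given the ranks of all other flows. For fixed rates, it equals the expected ASH weight given that the recorded packets are all counted and retained (Section 7.2, Lemma 7.7).

A *view* selects, as a function of the ranks, an integer $h_f\ge0$ for each $f\in S$, such that none of the first $h_f$ packets of $f$ has rank below $p$. These packets, and all packets of flows outside $S$, are *frozen*. The other $c_f=n_f-h_f$ packets of $f$ are *free*. There are $H=m-\sum_{f\in S}c_f$ frozen packets, and their least rank is $p$.

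The *normalized* value of $\rho\in[p,1]$ is $\bar\rho=(\rho-p)/(1-p)$. The *data* $D$ of the view consist of $S$, the numbers $h_f$, and the normalized ranks of the frozen packets. Thus $D$ and $p$ together specify the frozen ranks. Changing $p$ with $D$ fixed preserves their order.

A flow passes the *test* $(c,d)$, where $1\le c\le c_f$ and $0\le d\le1$, if one of its first $c$ free packets has rank below $p+(1-p)d$.

A view is *regular* if each value of $D$ that occurs determines a finite set of tests for each $f\in S$, with the following property. For every $p\in(0,1)$, once the frozen ranks are set according to $(D,p)$, the view has data $D$ if and only if each $f\in S$ passes its tests and has a free packet of rank below $p$.

### 3.2 Adjusted weights

Fix a regular view. Let $Y_f$ be the position, among the free packets of $f$, of the first one with rank below $p$. For $1\le y\le c_f$, let $\sigma_f(y)$ be the probability that independent uniform variables $U_1,U_2,\ldots$ satisfy $\min_{i\le c}U_i<d$ for all tests $(c,d)$ of $f$ with $c<y$. The function $\sigma_f$ is nonincreasing and is determined by $D$.

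**LEMMA 3.1.** *Given $D$, the joint density of $p$ and $(Y_f)_{f\in S}$ is proportional to*

$$(1-p)^{H-1}\prod_{f\in S}\sigma_f(Y_f)\,p(1-p)^{Y_f-1}.$$

PROOF. Fix $S$, the $h_f$, and the frozen packet of least rank. Normalizing the other $H-1$ frozen ranks gives the Jacobian $(1-p)^{H-1}$. The event $Y_f=y$ has probability $p(1-p)^{y-1}$. On this event all tests with $c\ge y$ are passed, and the first $y-1$ free ranks are independent and uniform after normalization. They pass the remaining tests with probability $\sigma_f(y)$. By regularity there are no other constraints. □

We define

$$a(f)=E[a^{\rm ASH}(f)\mid D,p],\qquad a^+(f)=E[a^{\rm ASH}(f)\mid D].$$

To express these weights, put

$$Q_f(x)=\sum_{y=1}^{c_f}\sigma_f(y)x(1-x)^{y-1},\qquad A_f(x)=\frac1{Q_f(x)}\sum_{y=1}^{c_f}\sigma_f(y)x(1-x)^{y-1}\Big(c_f-y+\frac1x\Big).$$

By Lemma 3.1, for $f\in S$,

$$a(f)=A_f(p),\qquad a^+(f)=\frac{\int_0^1A_f(x)(1-x)^{H-1}\prod_{g\in S}Q_g(x)\,dx}{\int_0^1(1-x)^{H-1}\prod_{g\in S}Q_g(x)\,dx}.\tag{4}$$

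The view with $h_f=0$ and no tests is regular. Its weights $a$ are those of WS. Its weights $a^+$, which we call WS+, are the subset conditioning weights of [6].

**LEMMA 3.2.** *For a regular view, $a$ and $a^+$ are unbiased, and:*

1. *the weights $a(f)$ are pairwise uncorrelated;*
2. *$a^+(F)=m$;*
3. *$\mathrm{VAR}(a^+(J))\le V(J)\,(1-V(J)/V(F))$ for all $J$, where $V(J)=\mathrm{VAR}(a(J))$;*
4. *$\mathrm{COV}(a^+(f),a^+(g))\le0$ for $f\ne g$.*

PROOF. Unbiasedness is inherited from ASH. Given $(D,p)$, the $Y_f$ are independent. Hence $E[a(f)a(g)]=E[a^{\rm ASH}(f)a^{\rm ASH}(g)]=n_fn_g$, which is part 1.

Let $U=H+\sum_{f\in S}(Y_f-1)$, so that $a^{\rm ASH}(F)=m-U+k(1-p)/p$. Given $D$ and the $Y_f$, Lemma 3.1 shows that $p$ has distribution ${\rm Beta}(k+1,U)$. The conditional mean of $(1-p)/p$ is therefore $U/k$, which proves part 2. This distribution also shows that all variances are finite for $k\ge2$.

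By part 2, for every constant $\beta$,

$$a^+(J)=\beta m+E[(1-\beta)a(J)-\beta a(F\setminus J)\mid D].$$

Its variance is at most $(1-\beta)^2V(J)+\beta^2V(F\setminus J)$. Taking $\beta=V(J)/V(F)$ gives part 3. Here $V(F)>0$, because each flow is missed with positive probability.

For part 4 we show that $A_f$ is nonincreasing. Let $Y$ have probabilities proportional to $\sigma_f(y)(1-x)^{y-1}$. Differentiation gives

$$A_f'(x)=\frac{\mathrm{VAR}(Y)}{1-x}-\frac1{x^2}.$$

Since $\sigma_f$ is nonincreasing, $z=\Pr[Y=y\mid Y\ge y]$ is at least $x$. We claim that, given $Y\ge y$, the variable $Y-y+1$ has mean at most $1/x$ and variance at most $(1-x)/x^2$. This holds at the largest possible $y$. By backward induction, the mean is at most $1+(1-z)/x\le1/x$, and the variance is at most

$$\frac{(1-z)(1-x)+z(1-z)}{x^2}=\frac{1-x-z(z-x)}{x^2}\le\frac{1-x}{x^2}.$$

Thus $A_f'\le0$. Given $D$, the weights $a(f)$ and $a(g)$ are nonincreasing functions of the single variable $p$, so their conditional covariance is nonnegative. Their unconditional covariance is zero, and the law of total covariance gives part 4. □

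### 3.3 Calculating the adjusted weights

Formula (4) needs only $m$, $p$, the counts $c_f$, and the tests. After implied tests are removed, those of a flow can be listed as $(c_1,d_1),\ldots,(c_s,d_s)$ with $c_i$ increasing and $d_i$ decreasing. Let $\phi_i$ be the probability that test $i$ is the first one the uniform variables $U_1,U_2,\ldots$ fail. Splitting the failure of test $i$ according to the first failed test gives

$$\phi_i=(1-d_i)^{c_i}-\sum_{l<i}\phi_l(1-d_i)^{c_i-c_l},\qquad\sigma_f(y)=1-\sum_{i:\,c_i<y}\phi_i.$$

This parallels the recursion behind [1, Theorem 5.2]. The sums defining $A_f$ have closed forms on each interval where $\sigma_f$ is constant. So $a(f)$ takes $O(s^2+1)$ arithmetic operations and exponentiations. The weights $a^+$ also require one-dimensional integrals of explicit polynomials, evaluated after the pass.

## 4. STEP SAMPLE-AND-HOLD

Let $p(t)$ be the $(k+1)$st smallest flow rank at time $t$. SSH *caches* the flows with $r_f(t)<p(t)$. A *step* is a period in which $p(t)$ is constant. For each cached flow, SSH keeps a count for every step since the flow last entered the cache. In the *SSH view*, $h_f$ is the number of packets of $f$ that precede its last entry.

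**LEMMA 4.1.** *The SSH view is regular, and its weights $a$ are the SSH weights.*

PROOF. Fix data $D$ that occur, and any $p$. Put $\tilde r_g(t)=0$ if $g\in S$ and $n_g(t)>h_g$, and $\tilde r_g(t)=r_g(t)$ otherwise. These values depend only on frozen ranks. Let $\tilde p(t)$ be the $(k+1)$st smallest of them. It is nonincreasing and at least $p$, and its normalized value $d(t)$ depends only on $D$. Give $f$ the tests $(n_f(t)-h_f,d(t))$ for all $t$ with $n_f(t)>h_f$.

Changing values that are strictly below an order statistic, while keeping them strictly below it, does not change that statistic. In an assignment with data $D$, each flow whose rank was replaced by zero is cached, so $\tilde p(t)=p(t)$.

Just before its packet $h_f+1$, flow $f$ is not cached. Its frozen ranks are therefore at least $\tilde p(t)$ at that time and at all later times. This is a comparison among frozen ranks, so it holds for every $p$. It follows that, in an assignment with data $D$, the free packets pass the tests.

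Conversely, if the tests are passed, all the replaced ranks are below $\tilde p(t)$, and again $p(t)=\tilde p(t)$. Each $f\in S$ is then cached from packet $h_f+1$ onward, and not just before it. Hence the data are $D$.

Finally, $A_f(p)$ is the expected ASH weight given that the $c_f$ free packets are counted and retained at the rates $p(t)$. This is the SSH weight by [1, Lemma 7.7]. □

Let SSH+ use the weights $a^+$ of this view.

**THEOREM 4.2.** *Let $k\ge2$ and $|F|>k$. The SSH+ weights can be computed from $m$ and the records of SSH. They are unbiased, sum to $m$, have nonpositive covariances, and satisfy (3). In particular, $V^{\rm SSH+}(J)<V^{\rm SSH}(J)$ for every nonempty $J$.*

PROOF. Within a step, the earliest test implies the others. The step counts and rates therefore determine the tests. Apply Lemma 3.2, and note that $V^{\rm SSH}(f)>0$ for every flow $f$. □

The records themselves can be numerous.

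**LEMMA 4.3.** *For $k\ge2$ and $R\ge k^2$, there is a stream of length $m=\Theta(k^2R)$ at the end of which SSH holds $\Omega(k^2\log m)$ nonzero step counts in expectation.*

PROOF. Start with $\ell=\lfloor k/2\rfloor$ large flows of $2\ell R$ packets each. Follow with $R$ rounds, each consisting of one packet of every large flow and then a new one-packet flow.

With probability at least $1/2$, the initial rank of every large flow is below all the singleton ranks. This event is independent of the relative order of the singleton ranks, and on it the large flows are never evicted. For $i>k$, singleton $i$ then lowers the rate with probability at least $(k-\ell)/i$. So $\Omega(k\log R)$ rounds lower the rate in expectation. Each large flow has a packet in each of these rounds, and these packets lie in distinct steps. Finally, $\log R=\Theta(\log m)$. □

Running SSH with more counters and reducing its output to $k$ flows would inherit this cost.

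## 5. PROTECTED SAMPLE-AND-HOLD

Fix an integer $M\ge12k$. PSH runs a Misra–Gries summary with $M$ counters. Each packet increments the counter of its flow. If $M+1$ counters are then positive, all of them are decremented.

Let $\Delta(t)$ be the number of decrement rounds so far, and let $e_g(t)$ be the number that involved flow $g$. A flow that has appeared is *protected* at time $t$ if its counter is positive, and *exposed* otherwise. These notions do not depend on the ranks. Directly from the definition,

$$e_g(t)\le\min\{n_g(t),\Delta(t)\},\qquad\sum_ge_g(t)=(M+1)\Delta(t),\qquad e_g(t)=n_g(t)\ \text{ if $g$ is exposed}.\tag{5}$$

Epoch 0 consists of the times with $\Delta(t)\le1$. Epoch $j\ge1$ consists of those with $2^j\le\Delta(t)<2^{j+1}$, and $t_j$ is its first time. Let $P_j=2^{-j}$.

For $j\ge1$, let $\Lambda_j$ list the $2k$ flows of least rank at time $t_j$, together with those ranks. Let $b_j$ be the largest rank in the list, and put $b_0=1$. The *working threshold* of epoch $j$ is

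$$\lambda_j=P_j+b_j.$$

It decreases with $j$. We call epoch $j$ *exceptional* if $b_j>P_j$.

PSH keeps a table in which each flow has a count, a stored rank, and a log. It processes a packet as follows.

1. If the packet's flow is absent, insert it with count 0, stored rank 1, and an empty log. Increment its count. Replace its stored rank by the packet's rank if that is smaller.
2. Update the Misra–Gries summary. Let $j$ be the current epoch. If it has just begun, compute $\Lambda_j$ and $\lambda_j$.
3. Delete, with its log, every exposed flow whose stored rank is at least $\lambda_j$.
4. For every remaining exposed flow, with stored rank $r$, create the log entry $(j,r)$ if it is absent. The entry holds the flow's count at creation (its *first count*) and at the latest execution of this step for the entry (its *last count*). If epoch $j$ is exceptional, the entry also retains $\Lambda_j$.

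Every packet not included in a current count has rank at least the current working threshold. Hence every flow of rank below that threshold is in the table, and every stored rank below it is correct. Since $b_j\le b_{j-1}<\lambda_{j-1}$, the list $\Lambda_j$ can be read from the table. Since $p\le b_j$ for all $j$, so can $S$ and $p$ at the end.

### 5.1 Adjusted weights

The working thresholds depend on the ranks of flows that may end up in $S$. We therefore define the view by different thresholds, chosen once $S$ is known.

For $j\ge1$, let $q_j$ be the $k$th smallest of the ranks $r_g(t_j)$ with $g\notin S$, and let $q_0=1$. Put

$$d_j=\max\{P_j,\bar q_j\},\qquad\theta_j=p+(1-p)d_j.$$

These values are nonincreasing in $j$. At least $k$ flows of $\Lambda_j$ lie outside $S$, so $q_j\le b_j$. Consequently

$$\max\{p,P_j,q_j\}\le\theta_j\le\lambda_j.\tag{6}$$

Say that $f\in S$ *fails* at a time $t$ in epoch $j$ if it is exposed and $r_f(t)\ge\theta_j$. In the *PSH view*, $h_f$ is the value of $n_f(t)$ at the last failure of $f$, or zero if it never fails. PSH and PSH+ use the weights $a$ and $a^+$ of this view.

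**LEMMA 5.1.** *The PSH view is regular. Moreover, $D^{\rm WS}$ is a function of $D^{\rm PSH}$, which is a function of $D^{\rm SSH}$.*

PROOF. The $d_j$ are determined by $S$ and the normalized ranks outside $S$. Give $f$ the test $(n_f(t)-h_f,d_j)$ for each time $t$ at which it is exposed and $n_f(t)>h_f$, where $j$ is the epoch of $t$.

Fix data that occur, and set the frozen ranks using any $p$. The sample is $S$ exactly when each $f\in S$ has a free packet of rank below $p$. If $h_f>0$, the normalized frozen ranks force a failure at a time with $n_f(t)=h_f$. They are then at least every later $d_j$, so they cannot prevent a later failure. Thus there is no failure with $n_f(t)>h_f$ exactly when the tests are passed. This proves regularity.

Every packet frozen for WS is frozen for PSH, which gives the first dependence. For the second, suppose SSH caches $f\in S$ at a time $t$ in epoch $j$. Fewer than $k$ flows then have smaller rank, so $r_f(t)<q_j\le\theta_j$. Hence $f$ can fail only when $n_f(t)\le h_f^{\rm SSH}$, and $D^{\rm SSH}$ determines whether it does. So $D^{\rm SSH}$ determines $h_f^{\rm PSH}$, and $h_f^{\rm PSH}\le h_f^{\rm SSH}$. □

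### 5.2 Calculating the adjusted weights

**LEMMA 5.2.** *The final table determines $c_f$ and the tests of every $f\in S$, up to implied tests.*

PROOF. Consider a log entry $(j,r)$. If epoch $j$ is not exceptional, then $\bar q_j\le q_j\le b_j\le P_j$, so $d_j=P_j$. Otherwise we obtain $q_j$ from $\Lambda_j$ and $S$. Either way we know $\theta_j$, and the times covered by the entry are failures exactly when $r\ge\theta_j$.

Let $o$ be the number of packets of $f$ before its last insertion. If $o>0$, then $f$ was deleted at a time with $n_f(t)=o$, and by (6) this was a failure. All later exposed times are covered by the log. Let $z$ be the last count of the last failing entry, or zero if there is none. Then $h_f=o+z$, so $c_f$ is the table count minus $z$. The value of $o$ is not needed.

Entries after the last failing one have a smaller rank, and hence counts larger than $z$. If no entry fails, all entries have counts larger than $z=0$. These entries therefore cover exactly the exposed times with $n_f(t)>h_f$. An entry with first count $c$ supplies the test $(c-z,d_j)$, which implies the other tests from that entry. □

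## 6. ESTIMATING OTHER AGGREGATES

Let $G$ be any function on the nonnegative integers with $G(0)=0$. By linearity from [1, Lemma 6.1], an ASH count $c\ge1$ gives the unbiased estimate

$$\frac{G(c)-(1-p)G(c-1)}p$$

of $G(n_f)$. This covers flow counts and flow size distributions. Substituting $c=c_f-Y_f+1$ and averaging by Lemma 3.1 gives an estimator for each regular view. By Lemma 5.1, the PSH estimator of $\sum_{f\in J}G(n_f)$ is a conditional expectation of the SSH estimator, so its variance is no larger.

## 7. COMPARISON OF THE METHODS

### 7.1 Variance of adjusted weights

**THEOREM 7.1.** *Let $k\ge2$ and $M\ge12k$. For every stream of unit-weight packets and every subpopulation $J$:*

*(a)* $V^{\rm WS}(J)\le V^{\rm PSH}(J)\le V^{\rm SSH}(J)$ *and* $V^{\rm WS+}(J)\le V^{\rm PSH+}(J)\le V^{\rm SSH+}(J)$.

*(b)* $V^{\rm PSH+}(J)\le V^{\rm PSH}(J)\le V^{\rm WS}(J)+5(k/M)^2\,V^{\rm SSH}(J)$.

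*(c) With the same ranks, $|a^{\rm PSH}(f)-a^{\rm WS}(f)|\le m/(M+1)$ for every flow $f$.*

*The orderings in (a) also hold for the expectation of any convex function of the vector of adjusted weights.*

The proof occupies the rest of this subsection. By Lemmas 4.1 and 5.1, as vectors,

$$a^{\rm PSH}=E[a^{\rm SSH}\mid D^{\rm PSH},p],\qquad a^{\rm WS}=E[a^{\rm PSH}\mid D^{\rm WS},p].\tag{7}$$

The same identities hold for the weights $a^+$ with $p$ omitted. Jensen's inequality gives (a) and its extension to convex functions. The first inequality of (b) follows from Lemma 3.2.

Now fix a flow $f$ and put $n=n_f$. If $f$ is never exposed, it has no frozen packets and no tests, so $a^{\rm PSH}(f)=a^{\rm WS}(f)$. Otherwise let $t^*$ be its last exposed time, $u=n_f(t^*)$, and $\Delta^*=\Delta(t^*)$. These quantities are deterministic, and $1\le u\le\Delta^*$ by (5).

**LEMMA 7.2.** $|a^{\rm PSH}(f)-a^{\rm WS}(f)|\le\Delta^*$.

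PROOF. Condition on $(D^{\rm WS},p)$ with $f\in S$. The ranks of $f$ are then independent uniforms conditioned on one being below $p$, and are independent of those of the other sampled flows. Let $\theta$ be the value of $\theta_j$ at time $t^*$. By (6), $\theta\ge p$ and $\theta\ge1/\Delta^*$.

Write $\pi(c)=1-(1-p)^c$ and $\psi(c)=c/\pi(c)$, with $\psi(0)=\psi(1)=1/p$. Then $a^{\rm WS}(f)=\psi(n)$. The function $\psi$ is nondecreasing and $\psi(c)-c$ is nonincreasing, because $x/(1-e^{-x})$ increases and $x/(e^x-1)$ decreases. Hence

$$\psi(n)-u\le\psi(c)\le\psi(n)\qquad\text{for }n-u\le c\le n.\tag{8}$$

Let $X$ be the position of the first of packets $1,\ldots,u$ of $f$ with rank below $\theta$, if there is one. Condition further on $X$ and the preceding ranks, or on all $u$ ranks if there is none. This determines every failure of $f$ and its frozen ranks. So $a^{\rm PSH}(f)$ is an average of the resulting conditional means of $a^{\rm ASH}(f)$, and it suffices to bound those.

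If there is no such packet, the conditional mean is $\psi(n-u)$. Otherwise put $c=n-X$. If packet $X$ has rank below $p$, the ASH weight is $c+1/p$. If it does not, the conditional mean is $\psi(c)$. For $c=0$ the weight is simply $\psi(0)$. For $c\ge1$, the first case has conditional probability

$$\frac{p/\theta}{p/\theta+(1-p/\theta)\pi(c)}\le\frac p{\theta\,\pi(c)}.$$

Let $Y$ be geometric on $\{1,2,\ldots\}$ with parameter $p$. Unbiasedness at a fixed rate gives

$$0\le c+1/p-\psi(c)=E[Y\mid Y\le c]\le E[\min\{Y,c\}]=\pi(c)/p.$$

The conditional mean thus lies in $[\psi(c),\psi(c)+1/\theta]$. By (8), in all cases it lies in $[\psi(n)-u,\ \psi(n)+1/\theta]$. Both $u$ and $1/\theta$ are at most $\Delta^*$. □

Since $\Delta^*\le m/(M+1)$, this proves (c). We next show that SSH has a much larger error on any flow that is ever exposed.

**LEMMA 7.3.** $V^{\rm SSH}(f)\ge\frac15(M/k)^2(\Delta^*)^2\Pr[f\in S]$.

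PROOF. Let $p^*$ be the $k$th smallest rank at time $t^*$ among flows other than $f$. Put $\tau=(M-k+1)\Delta^*/k$, so that $\tau\ge11\Delta^*$.

For each $g\ne f$ with $e_g(t^*)>0$, apply $x\mapsto-\ln(1-x)$ to the least of its first $e_g(t^*)$ ranks. This gives independent exponential variables, each at least the corresponding $r_g(t^*)$. By (5), their rates are at most $\Delta^*$ and sum to at least $M\Delta^*$. By memorylessness, each of the first $k$ spacings of their order statistics has mean at most $1/((M-k+1)\Delta^*)$. Therefore

$$E[p^*]\le1/\tau,\qquad E[1/p^*]\ge\tau,\qquad\Pr[f\in S]\le\min\{1,n/\tau\}.$$

The last bound holds because $f\in S$ requires a packet of rank below $p^*$.

Let $s=\min\{n,\lfloor\tau/2\rfloor\}$, and note that $s\ge u$. Fix the ranks of the other flows. Let $B$ be the event that the first $s$ packets of $f$ all have rank at least $p^*$.

Consider the later of $t^*$ and the arrival of packet $s$ of $f$. At that time $f$ has exactly $s$ packets. On $B$ it is not cached then, and these packets cannot keep it cached afterward. SSH thus produces the same record for $f$ as it would if they were removed from the stream. Its weight has mean $n-s$ on $B$, and mean $n$ overall. Its variance is consequently at least

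$$s^2\frac{\Pr[B]}{1-\Pr[B]}\ge s^2\Big(\frac1{sp^*}-1\Big).$$

Averaging over the other flows gives $V^{\rm SSH}(f)\ge s(\tau-s)$.

If $s=n$, this is at least $n\tau/2$. Otherwise it is at least $\tau^2/4-1\ge0.24\tau^2$. In both cases it is at least $0.24\tau^2\Pr[f\in S]$. Finally, $\tau\ge\frac{11}{12}(M/k)\Delta^*$ and $0.24\,(11/12)^2>1/5$. □

By (7) and the two lemmas,

$$V^{\rm PSH}(f)-V^{\rm WS}(f)=E\big[(a^{\rm PSH}(f)-a^{\rm WS}(f))^2\big]\le(\Delta^*)^2\Pr[f\in S]\le5(k/M)^2V^{\rm SSH}(f).$$

All three methods have zero covariances. Summing over $f\in J$ proves (b) and completes the proof of Theorem 7.1. □

The choice $M=\max\{12k,\lceil k\sqrt{5/\varepsilon}\,\rceil\}$ gives the guarantee stated in the abstract.

### 7.2 Bounds on memory

**THEOREM 7.4.** *Let $k\ge2$ and $M\ge12k$. On every stream, at any fixed time, PSH holds $O(M)$ words in expectation. There is an absolute constant $C$ such that, if also $M\ge C\log m$, then with probability at least $1-1/m$ it holds $O(M+\log^2m)$ words throughout the pass.*

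The summary, the protected flows, and the current list take $O(M)$ words apart from logs. Each exposed flow in the table has a log entry. It therefore suffices to bound the logs.

Fix a time $t$ and consider only the stream up to $t$. Let $I_f$ be the set of epochs in which $f$ is exposed at some time. For $j\in I_f$, let $u_{f,j}$ be the size of $f$ at its last exposed time in epoch $j$. Let $\nu_{f,j}$ be the number of later epochs in $I_f$. By (5), $u_{f,j}P_j<2$.

**LEMMA 7.5.** *There is an absolute constant $\kappa<1$ such that the entries of $f$ from epoch $j$ that are present at time $t$ occupy $O(u_{f,j}P_j\kappa^{\nu_{f,j}})$ words in expectation, including their lists.*

PROOF. *The other flows.* Give each packet of a flow other than $f$ an independent unit-rate Poisson process on $(0,\infty)$. Generate its rank as $1-e^{-T}$, where $T$ is the first point. The rank is then smaller than every point of the process.

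Fix an epoch $l\ge1$ and an interval of length $P_l/2$. Count the flows $g\ne f$ that have a point in this interval on a packet up to time $t_l$. The count is a sum of independent indicators. By (5) and $\Delta(t_l)=2^l$, its mean is at least

$$\sum_{g\ne f}\big(1-e^{-e_g(t_l)P_l/2}\big)\ge(1-e^{-1/2})M>0.39M>4k.$$

By the Chernoff bound, the count is below $2k$ with probability at most $\delta=e^{-M/21}<1/2$.

Call $l$ *good* if the count for $[P_l/2,P_l)$ is at least $2k$. In a good epoch, $\lambda_l\le2P_l$. These intervals are disjoint, so different epochs are good independently, each with probability at least $1/2$.

Let $b'$ be the $2k$th smallest rank at time $t_j$ among flows other than $f$, with $b'=1$ if $j=0$. Then $b_j\le b'$ and $\lambda_j\le\lambda':=P_j+b'$. Splitting $[0,iP_j)$ into $2i$ intervals gives $\Pr[b'>iP_j]\le\delta^{2i}$ for all integers $i\ge1$. Since $k\delta=O(1)$, the variable

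$$K=(\lambda'/P_j)\big(1+k\,\mathbf 1\{b'>P_j\}\big)$$

satisfies $E[K^2]=O(1)$.

*Survival of an entry.* Condition on all these Poisson processes. Let $\nu'$ be the number of good epochs in $I_f$ after $j$. Take every 28th of them, obtaining $j_1<\cdots<j_w$ with $w=\lfloor\nu'/28\rfloor$. Put $\eta_i=2P_{j_i}$, so that $\eta_i\le\min\{1/2,P_j\}$. Let $Z_i$ be the least of the first $u_{f,j_i}$ ranks of $f$, divided by $\eta_i$. An entry from epoch $j$ survives to time $t$ only if $Z_1,\ldots,Z_w<1$.

Define

$$\Phi(z)=\big(1+2^{-12}z^{-1/2}\big)\mathbf 1\{z<1\},\qquad\gamma=1-2^{-9}.$$

Clearly $\Phi(\min\{z,z'\})\le\Phi(z)+\Phi(z')$. Note that $u_{f,j_i}\le4/\eta_i$. Let $Z$ be the least of at most $4/\eta_i$ fresh ranks, divided by $\eta_i$. Then $\Pr[Z<1]\le1-(1-\eta_i)^{4/\eta_i}\le1-2^{-8}$, and $Z$ has density at most 4. Hence

$$E[\Phi(Z)]\le1-2^{-8}+8\cdot2^{-12}=\gamma.$$

In passing from $Z_i$ to $Z_{i+1}$, the old minimum is multiplied by at least $2^{28}$. Its contribution to $\Phi$ is then at most $2(2^{28}Z_i)^{-1/2}\le\gamma2^{-12}Z_i^{-1/2}$. On the event $Z_i<1$ we obtain

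$$E[\Phi(Z_{i+1})\mid\text{the first }u_{f,j_i}\text{ ranks of }f]\le\gamma\,\Phi(Z_i).$$

Each entry from epoch $j$ bears the rank $\rho<\lambda'$ of one of the first $u_{f,j}$ packets, and different entries bear different ranks. Fix such a packet and condition on its rank $\rho$. If $w\ge1$, then

$$E[\Phi(Z_1)]\le\Phi(\rho/\eta_1)+\gamma\le3(\lambda'/\rho)^{1/2}.$$

Since $\Phi\ge1$ on $(0,1)$, the entry survives with probability at most $3(\lambda'/\rho)^{1/2}\gamma^{w-1}$. This bound is also valid for $w=0$. Integrating over $\rho<\lambda'$ and summing over packets, the expected number of surviving entries is at most $6u_{f,j}\lambda'\gamma^{w-1}$.

*Averaging.* The expected number of words is thus $O(u_{f,j}P_j\,E[K\gamma^{\nu'/28}])$. Independence of the good epochs gives

$$E[\gamma^{\nu'/14}]\le\big((1+\gamma^{1/14})/2\big)^{\nu_{f,j}}.$$

The Cauchy–Schwarz inequality proves the lemma with $\kappa^2=(1+\gamma^{1/14})/2$. □

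PROOF OF THEOREM 7.4. Let $i$ be the current epoch. We sum Lemma 7.5 over the pairs $(f,j)$ with $j\in I_f$, in two groups.

In the first group, $I_f$ contains all of $j,\ldots,i$, so $\nu_{f,j}=i-j$. By (5), $\sum_fu_{f,j}P_j\le2(M+1)$ for each $j$. This group contributes $O(M\sum_{j\le i}\kappa^{i-j})=O(M)$.

For a pair in the second group, let $l\le i$ be the last epoch missing from $I_f$. Then $l>j$, so $f$ is protected at time $t_l$. At most $M$ flows can therefore have a given $l$. For one such flow, the numbers $\nu_{f,j}$ with $j<l$ are distinct and at least $i-l$, so it contributes $O(\kappa^{i-l})$. This group also contributes $O(M)$, which proves the bound in expectation.

Now let $M\ge C\log m$. An epoch is exceptional with probability at most $\delta$, so with probability $1-m^{-3}$ none is. In that case the logs are contained in those of a run with the deterministic thresholds $2P_j$.

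In that run the log sizes of different flows are independent. The calculation above, with $\lambda'=2P_j$ and every epoch good, bounds their expected sum by $O(M)$ at each time. A log has at most as many entries as there are epochs plus successive minima among its flow's ranks. The number of successive minima is a sum of independent indicators with means $1,1/2,1/3,\ldots$. So with probability $1-m^{-3}$, every log always has at most $B=O(\log m)$ entries.

Truncate the log sizes at $B$. By the Chernoff bound, their sum at a given time is $O(M+B\log m)$ with probability $1-m^{-3}$. A union bound over time completes the proof. □

Steps 3 and 4 of the algorithm affect only the arriving flow and flows that have just lost protection, except when an epoch begins. There are at most $m/(M+1)$ decrement rounds, and every new epoch begins with one. With hashing, and with lists shared by pointers, the pass therefore takes expected amortized constant time per packet.

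### 7.3 A lower bound

The next theorem allows biased estimates and arbitrary data structures.

**THEOREM 7.6.** *Let $k\ge3$ and $0<\varepsilon\le1/400$. Suppose a one-pass algorithm satisfies*

$$E[(a(f)-n_f)^2]\le V^{\rm WS}(f)+\varepsilon V^{\rm SSH}(f)$$

*for every stream and flow. Then at some time on some stream it holds $\Omega(k/\sqrt\varepsilon)$ bits in expectation.*

PROOF. We use the standard reduction from the indexing problem. Let $N=\lfloor k/(10\sqrt\varepsilon)\rfloor\ge2k$. For $x\in\{0,1\}^N$, begin the stream with one packet of each flow $(i,x_i)$. To query $x_i$, append $200N^3$ packets of $f=(i,1)$. Its size is then $n=200N^3+x_i$.

The other flows are $N'\in\{N-1,N\}$ singletons. Their $k$th smallest rank $p'$ has distribution ${\rm Beta}(k,N'-k+1)$, with density at most $N^kz^{k-1}/(k-1)!$ at $z$. By (1),

$$V^{\rm SSH}(f)\le V^{\rm ASH}(f)\le E[(p')^{-2}]=\frac{N'(N'-1)}{(k-1)(k-2)}\le\frac{4.5N^2}{k^2}\le\frac{0.045}\varepsilon.$$

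Also,

$$V^{\rm WS}(f)=E\Big[\frac{n^2}{(1-p')^{-n}-1}\Big]\le\frac{n^2N^k}{(k-1)!}\int_0^\infty\frac{z^{k-1}\,dz}{e^{nz}-1}=\zeta(k)N^kn^{2-k}\le\frac{2N^3}n\le0.01.$$

The mean squared error is thus below $1/16$, and rounding the estimate recovers $x_i$ with probability at least $3/4$.

Take $x$ uniformly at random. By Fano's inequality, the memory after the first $N$ packets carries $\Omega(1)$ bits of information about each $x_i$, given the algorithm's random choices. The $x_i$ are independent, so it carries $\Omega(N)$ bits about $x$. Its expected length is therefore $\Omega(N)$ for some $x$. □

This bound is in bits, while Theorem 7.4 is in words. During the pass, PSH compares a rank only with another rank, with some $P_j$, or with their sum. With high probability, $O(\log m)$ leading bits decide all these comparisons, and further bits can be drawn when needed. The two bounds thus agree up to the word length.

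The same streams show that the gain over SSH can be large. Take $x_i=0$ and let the appended flow grow. Then $V^{\rm WS}(f)$ tends to zero. All packets of $f$ meet the same rate, so $V^{\rm SSH}(f)=V^{\rm ASH}(f)$, which tends to $E[(1-p')/(p')^2]>0$. In this limit, Theorem 7.1 reduces the variance of SSH by a factor of at least $M^2/(5k^2)$.

## 8. CONCLUSION AND FURTHER WORK

The accuracy of step sample-and-hold does not require its step records. In expected memory $O(k)$, PSH produces the same sample with no larger variance on any subpopulation of any stream. With more memory, its excess over pre-aggregated sampling falls quadratically, and this rate is optimal up to the word length. Using the stream length reduces the variance further, even with the $k$ active counters of SSH.

**Hard memory limits.** Our variance guarantees assume that the table may grow when it needs to. We do not know whether exact domination of SSH is possible with a worst-case limit of $O(k)$ words.

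**Active counters.** SSH+ uses $k$ active counters and may need many records. PSH needs few records and more active counters. It is open whether $k$ active counters and $O(k)$ words in total suffice together.

**Evaluation.** Our results are analytical. The memory constants and the accuracy of PSH on real traffic remain to be measured.

## 9. REFERENCES

[1] E. Cohen, N. Duffield, H. Kaplan, C. Lund, and M. Thorup. Sketching unaggregated data streams for subpopulation-size queries. In *Proc. ACM PODS*, 2007.

[2] E. Cohen, N. Duffield, H. Kaplan, C. Lund, and M. Thorup. Algorithms and estimators for accurate summarization of Internet traffic. In *Proc. ACM IMC*, 2007.

[3] E. Cohen, N. Duffield, H. Kaplan, C. Lund, and M. Thorup. Algorithms and estimators for summarization of unaggregated data streams. *J. Comput. System Sci.*, 80, 2014.

[4] E. Cohen, N. Duffield, H. Kaplan, C. Lund, and M. Thorup. Composable, scalable, and accurate weight summarization of unaggregated data sets. *PVLDB*, 2(1):431–442, 2009.

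[5] E. Cohen, N. Duffield, H. Kaplan, C. Lund, and M. Thorup. Stream sampling for variance-optimal estimation of subset sums. In *Proc. ACM-SIAM SODA*, 2009. arXiv:0803.0473.

[6] E. Cohen and H. Kaplan. Sketch-based estimation of subpopulation-weight. arXiv:0802.3448, 2008.

[7] E. Cohen. Stream sampling for frequency cap statistics. In *Proc. ACM KDD*, 2015. arXiv:1502.05955.

[8] N. Duffield, Y. Xu, L. Xia, N. K. Ahmed, and M. Yu. Stream aggregation through order sampling. In *Proc. ACM CIKM*, 2017. arXiv:1703.02693.

[9] C. Estan and G. Varghese. New directions in traffic measurement and accounting. In *Proc. ACM SIGCOMM*, 2002.

[10] P. B. Gibbons and Y. Matias. New sampling-based summary statistics for improving approximate query answers. In *Proc. ACM SIGMOD*, 1998.

[11] J. Misra and D. Gries. Finding repeated elements. *Science of Computer Programming*, 2:143–152, 1982.

[12] R. Shahout, R. Friedman, and R. Ben Basat. SQUAD: Combining sketching and sampling is better than either for per-item quantile estimation. arXiv:2201.01958, 2022.

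[13] D. Ting. Data sketches for disaggregated subset sum and frequent item estimation. In *Proc. ACM SIGMOD*, 2018. arXiv:1709.04048.
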